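\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\MS}{\mathcal{MS}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Dimension-Free Criterion for $\ell^p$ Norm Based Representations of Max-Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

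\begin{abstract}
A max-stable process with an $\ell^p$ norm based representation, $p<\infty$, is a
hierarchical model: given a latent positive stable process, its values are independent
Fr\'echet variables. We show that the existence of such a representation is governed by a
first-order condition in the complex domain. Suppose that, in logarithmic coordinates, the
exponent measures have densities on their faces which extend without zeros to a product of
strips of half-width $r$, and that their logarithmic derivatives have real part at least
$-K$ there. Then a representation exists for every $p>1$ with $p\ge K+C/r$. The constant
$C$ is absolute, so the bound does not involve the number of sites. For suitable $K$ and
$r$, the condition is also necessary if the index set is finite, and it is necessary on
every countable index set once mixtures of such densities are admitted. For extremal
graphical models with positive continuous densities on graphs of bounded degree, we deduce
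that the neighborhood margins determine the minimal $p$ up to a factor linear in the
degree. Finally, we compute the minimal $p$ of the Dirichlet and negative logistic models
in every dimension.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Max-stable processes are the possible limits of normalized pointwise maxima of independent
copies of a process, which makes them the standard models for block maxima recorded at
several sites. Throughout, $S$ is a countable set and $X=\{X(s),\,s\in S\}$ is simple
max-stable. This means that $X$ has unit Fr\'echet margins and that the pointwise maximum
of $m$ independent copies of $X$ has the law of $mX$ for all $m\in\NN$. According to
\citet{dehaan84}, we may write
\begin{equation}\label{eq:dehaan}
 X(s)=\max_{i\in\NN}A_iV_i(s),\qquad s\in S.
\end{equation}
Here, the $A_i$ are the points of a Poisson process on $(0,\infty)$ with intensity
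$a^{-2}\rd a$, and the $V_i$ are independent copies of a non-negative process $V$ with
unit means.
\medskip

To make max-stable models accessible to Bayesian inference, \citet{reich-shaby-12} proposed
a model whose values are conditionally independent given positive stable random effects;
see also \citet{FNR09}. \citet{oesting18} embedded this model and \eqref{eq:dehaan} into
the family of $\ell^p$ norm based representations. For $p\in(1,\infty)$, these read
\begin{equation}\label{eq:p-repr}
 X(s)=U(s)\,T(s)^{1/p},\qquad
 T(s)=\frac{1}{\Gamma(1-1/p)^p}\sum_{i\in\NN}\bigl(A_iW_i(s)\bigr)^p,
\end{equation}
where the $W_i$ are independent copies of a non-negative process $W$ with unit means, and
the $U(s)$ are independent of everything else and of each other, with distribution
function $\exp(-u^{-p})$. The case $p=\infty$ is \eqref{eq:dehaan}. The classes $\MS_p$ of
processes admitting \eqref{eq:p-repr} in law increase with $p$, and we put
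$$p_{\min}(X)=\inf\{p\in(1,\infty]:\ X\in\MS_p\}.$$
Thus $1/p_{\min}(X)$ is the largest scale of independent Gumbel noise that can be split
off from $\log X$.

Which max-stable processes are hierarchical in this sense? \citet{oesting18} characterizes
$\MS_p$ by the conditional negative definiteness of transformed stable tail dependence
functions. This is a system of inequalities of all orders in all variables, and it is hard
to verify unless \eqref{eq:p-repr} is built into the model. Related work concerns other
aspects of the class. \citet{FMN13} show that generalized logistic mixtures approximate
every max-stable distribution. \citet{molchanov-nagel-21} study the associated convex
bodies and the uniqueness of the mixing measure. \citet{mai20} describes the conditionally
independent structure of exchangeable max-stable sequences.
\medskip

In this paper, we replace the inequalities of all orders by inequalities of first order,
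imposed in a complex neighborhood. Let $h$ denote the density, in logarithmic coordinates,
of an exponent measure of $X$ on a face of the orthant. There are two simple obstructions
to $X\in\MS_p$: the function $h$ must not decay faster than $e^{-px_j}$ in any coordinate,
and it must be holomorphic for $|\Im z_j|<\pi/(2p)$. Our main result is a converse. If all
non-zero face measures have densities that extend holomorphically and without zeros, with
\begin{equation}\label{eq:intro}
 \Re\,\partial_j\log h(z)\ge -K\qquad\text{for all $j$, whenever }\max_k|\Im z_k|<r,
\end{equation}
then $X\in\MS_p$ for all $p>1$ with $p\ge K+C/r$. The constant $C$ is absolute. Hence the
criterion applies to infinitely many sites, and it requires neither a factorization of $h$
nor absolutely summable interactions. The form of the bound is optimal in both $K$ and
$r$, although we do not optimize $C$.

For finite $S$, condition \eqref{eq:intro}, with some $K$ and $r$, is equivalent to
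$p_{\min}(X)<\infty$. For countable $S$, the equivalence holds if mixtures of functions
satisfying \eqref{eq:intro} are admitted. In both cases, sufficiency is the substantial
direction. As a consequence, we obtain a local-to-global principle for the extremal
graphical models of \citet{engelke-hitz-20} with positive continuous densities on graphs
of bounded degree. The whole process has a representation with finite exponent if and only
if the margins on the neighborhoods of the vertices have one with a common finite
exponent.

The proof rests on a criterion for multivariate complete monotonicity. In one variable,
criteria in terms of the logarithmic derivative in the complex plane are classical in the
theory of generalized gamma convolutions \citep{bondesson92}. In several variables, the
closest work known to us is \citet{scott-sokal-14}, which treats negative powers of
special polynomials. Our way of eliminating one variable at a time while preserving the
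absence of zeros is modeled on proofs of Lee--Yang theorems
\citep{lieb-sokal-81,borcea-branden-09}.
\medskip

Section \ref{sec:densities} translates \eqref{eq:p-repr} into a property of densities and
derives the necessary conditions. The criterion for complete monotonicity is proved in
Section \ref{sec:cm} and leads to the characterizations in Section \ref{sec:char}.
Sections \ref{sec:graphs} and \ref{sec:models} treat graphical and parametric models,
respectively.

\section{Densities of the Exponent Measure}\label{sec:densities}

Operations on vectors are understood componentwise, and $\one=(1,\ldots,1)$. For finite
$J\subset S$, let $X_J=(X(s))_{s\in J}$. The exponent measure $\mu_J$ is the intensity
measure of the points $A_i(V_i(s))_{s\in J}$ on $[0,\infty)^J\setminus\{0\}$. It depends
only on the law of $X_J$, and the stable tail dependence function is
$l_J(y)=\mu_J\{v:\max_jy_jv_j>1\}$.

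For $\emptyset\ne I\subset J$, we restrict $\mu_J$ to the face on which exactly the
coordinates in $I$ are positive, and map it to $\RR^I$ by $v\mapsto(\log v_j)_{j\in I}$.
The image $\mu_{I,J}$ is called a \emph{face measure}. As the margins are unit Fr\'echet,
\begin{equation}\label{eq:finite}
 \mu_{I,J}\{x:\ x_j>b\}\le e^{-b},\qquad j\in I,\ b\in\RR.
\end{equation}
If $|I|=1$, then $\mu_{I,J}$ has the density $ce^{-x}$ for some $c\ge0$.

We use three results of \citet[Prop.~2, Thm.~3, Cor.~6; numbering of the arXiv
version]{oesting18}.
\begin{itemize}
\item[(a)] A process \eqref{eq:p-repr} satisfies \eqref{eq:dehaan} with
 $V=UW/\Gamma(1-1/p)$.
\item[(b)] For $p\in(1,\infty)$, we have $X\in\MS_p$ if and only if
 $\lambda\mapsto l_J(\lambda^{1/p})$ is conditionally negative definite on the semigroup
 $([0,\infty)^J,+)$ for every finite $J$. In particular,
 $p_{\min}(X)=\sup_Jp_{\min}(X_J)$.
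\item[(c)] Unless the $X(s)$ are independent, $p_{\min}(X)>1$ and the infimum is attained.
\end{itemize}

A function $F:(0,\infty)^n\to[0,\infty)$ is completely monotone if it is the Laplace
transform of a measure on $[0,\infty)^n$. We write $\cG_p$ for the class of functions
$$h(x)=e^{-p\langle\one,x\rangle}F(e^{-px}),\qquad x\in\RR^n,$$
with $F$ completely monotone. Complete monotonicity is preserved by products and by the
substitution $\lambda\mapsto\lambda^\alpha$ with $0<\alpha\le1$. Also, $\lambda_j^{-c}$ is
completely monotone for $c\ge0$. Hence, for finitely many completely monotone $F_i$,
\begin{equation}\label{eq:rule}
 e^{-\langle a,x\rangle}\prod\nolimits_iF_i(e^{-\theta_ix})\in\cG_p
 \qquad\text{if all $a_j\le p$ and all $\theta_i\in(0,p]$.}
\end{equation}
By a \emph{mixture} we mean an integral $\int h_\omega(x)\,M(\rd\omega)$ with a jointly
measurable integrand and a $\sigma$-finite, possibly zero, measure $M$. A mixture of
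functions in $\cG_p$ that is finite almost everywhere belongs to $\cG_p$. Indeed, the
corresponding mixture of completely monotone functions is non-increasing in each variable.
It is therefore finite everywhere, and hence completely monotone.

\begin{proposition}\label{prop:dictionary}
 Let $p\in(1,\infty)$ and let $J\subset S$ be finite. Then $X_J\in\MS_p$ if and only if
 each $\mu_{I,J}$, $\emptyset\neq I\subset J$, has a density in $\cG_p$. In this case,
 with $n=|I|$, the density is
 \begin{equation}\label{eq:density}
  h(x)=c_{n,p}\,\EE\bigl\{k(x-\log W_I);\ W_I>0,\ W_{J\setminus I}=0\bigr\},\qquad
  k(x)=e^{-p\langle\one,x\rangle}\Bigl(\sum_{j\in I}e^{-px_j}\Bigr)^{1/p-n},
 \end{equation}
 where $c_{n,p}=p^{n-1}\Gamma(n-1/p)/\Gamma(1-1/p)$.
\end{proposition}
\begin{proof}
 For $t>0$, let $g_t(x)=pte^{-px}\exp(-te^{-px})$ be the density of the Gumbel
 distribution function $\exp(-te^{-px})$.

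 Let $X_J\in\MS_p$ and use (a). Given $a$ and $W$, the variables $\log(aV(j))$ with
 $W(j)>0$ are independent with densities $g_{tW(j)^p}$, where $t=(a/\Gamma(1-1/p))^p$.
 Integrating their product with respect to
 $a^{-2}\rd a=t^{-1-1/p}\rd t/(p\,\Gamma(1-1/p))$ gives \eqref{eq:density}. Negative
 powers of linear forms with positive coefficients are completely monotone, so
 $h\in\cG_p$.

 Conversely, let $|I|\ge2$ and let $\mu_{I,J}$ have a density $h\in\cG_p$, with $F$ the
 Laplace transform of $\sigma$. If $\sigma$ charged $\{t_j=0\}$, then $h(x)$ would be at
 least $e^{-px_j}$ times a positive function of the other coordinates. Its integral over
 $x_j\in\RR$ would be infinite, contradicting \eqref{eq:finite} for another index. Hence,
 with $\Pi_I(\rd t)=\sigma(\rd t)/\prod_j(pt_j)$,
 \begin{equation}\label{eq:gumbel-mix}
  h(x)=\int_{(0,\infty)^I}\prod_{j\in I}g_{t_j}(x_j)\,\Pi_I(\rd t).
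 \end{equation}
 The contribution of this face to $l_J(\lambda^{1/p})$ is thus
 $$\mu_{I,J}\Bigl\{x:\ \max_{j\in I}\lambda_je^{px_j}>1\Bigr\}
   =\int\bigl(1-e^{-\langle t,\lambda_I\rangle}\bigr)\,\Pi_I(\rd t),$$
 which is conditionally negative definite. So is the contribution $c\lambda_j^{1/p}$ of a
 face $I=\{j\}$. Summing over $I$ and applying (b), we obtain $X_J\in\MS_p$.
\end{proof}
\medskip

Let $D_r=\{z\in\CC:|\Im z|<r\}$. For $K\ge0$ and $r>0$, we call $h:\RR^n\to(0,\infty)$
\emph{$(K,r)$-regular} if it extends to a holomorphic function without zeros on $D_r^n$
such that
\begin{equation}\label{eq:regular}
 \Re\frac{\partial_jh(z)}{h(z)}\ge-K,\qquad z\in D_r^n,\quad j=1,\ldots,n.
\end{equation}
Inequality \eqref{eq:regular} says that $|h(z)|e^{K\Re z_j}$ is non-decreasing in
$\Re z_j$. A function is \emph{regular} if it is $(K,r)$-regular for some $K$ and $r$.

\begin{proposition}\label{prop:necessary}
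 Let $X_J\in\MS_p$ with $p<\infty$, let $\mu_{I,J}\ne0$ and $n=|I|$. Then the density
 \eqref{eq:density} has the following properties.
 \begin{enumerate}
  \item It is a mixture of $(p,\pi/(4p))$-regular functions.
  \item It extends holomorphically to $D^n_{\pi/(2p)}$ and is $(p,1/(2np))$-regular.
  \item It satisfies $|\partial^mh|\le(9np)^{|m|}\,m!\,h$ on $\RR^n$ for all
        multi-indices $m$.
 \end{enumerate}
\end{proposition}
\begin{proof}
 For $\tau<\pi/2$ and $z\in D^n_{\tau/p}$, put $\lambda_j=e^{-pz_j}$. The $\lambda_j$ and
 their sum have arguments in $(-\tau,\tau)$, and
 $|\sum_j\lambda_j|\ge\cos\tau\sum_j|\lambda_j|$. Moreover,
 \begin{equation}\label{eq:score-k}
  \partial_j\log k(z)=-p+(np-1)\frac{\lambda_j}{\sum_i\lambda_i}.
 \end{equation}
 \begin{enumerate}
  \item For $\tau=\pi/4$, the fraction in \eqref{eq:score-k} has positive real part. Thus
   $k$ and its real translates are $(p,\pi/(4p))$-regular.
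  \item We have $|k(z-\log W_I)|\le(\cos\tau)^{-n}\sum_jW(j)e^{-\Re z_j}$. Hence $h$ is
   holomorphic on $D^n_{\pi/(2p)}$ and may be differentiated under the expectation. For
   $n=1$, regularity is clear. For $n\ge2$, take $\tau=1/(2n)$. Then
   $e^{p\langle\one,z\rangle}h(z)$ is a mixture of terms whose arguments have modulus at
   most $n\tau$, so it does not vanish. Its $j$th partial derivative is a mixture of terms
   whose arguments have modulus at most $(n+2)\tau$. The quotient $p+\partial_jh/h$ has
   positive real part because $(2n+2)\tau\le3/2<\pi/2$.
  \item By \eqref{eq:score-k}, $\sum_j|\partial_j\log k|\le3np$ on $D^n_{\pi/(4p)}$. Hence
   $|k(x+\zeta)|\le e\,k(x)$ for real $x$ and complex $\zeta$ with
   $\|\zeta\|_\infty\le1/(3np)$. The same bound follows for $h$, and Cauchy's estimates
   give the assertion.\qedhere
 \end{enumerate}
\end{proof}

\section{Complete Monotonicity of Regular Functions}\label{sec:cm}

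We now show that a regular function belongs to $\cG_p$ for a $p$ that does not depend on
the dimension. We invert the Laplace transform in one variable at a time, and prove that
each step preserves the condition on the remaining variables without any loss.

For $b\in\RR$, let $\gamma_b$ be the boundary of the half-strip
$\{\Re\zeta\ge b,\ |\Im\zeta|\le\pi\}$, traversed from $+\infty-\pi\ri$ to
$+\infty+\pi\ri$. Let $f$ be holomorphic on a strip $D_R$ with $R>2\pi$, and let it grow
at most exponentially as $\Re\zeta\to+\infty$, uniformly for $|\Im\zeta|\le2\pi$. We
define
$$\cH_tf=\frac1{2\pi\ri}\int_{\gamma_b}\exp(te^\zeta)f(\zeta)\,\rd\zeta,\qquad t>0,$$
which does not depend on $b$. Hankel's formula for the gamma function states that
$\cH_1f=1/\Gamma(a)$ for $f(\zeta)=e^{(1-a)\zeta}$, $a\in\CC$. Further, let
$$Q=\{w\in\CC:\ |\Im w|\le\Re w\},\qquad Q_0=\{w\in Q:\ \Re w\ge1/2\}.$$
We will use Carath\'eodory's inequality: if $g$ is holomorphic with positive real part on
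the disc of radius $\rho$ around $\zeta$, then
\begin{equation}\label{eq:cara}
 |g'(\zeta)/g(\zeta)|\le2/\rho.
\end{equation}

\begin{lemma}\label{lem:one}
 There is an absolute constant $R>2\pi$ with the following property. If $f$ is holomorphic
 without zeros on $D_R$ and $\phi=1-f'/f$ takes values in $Q_0$, then $\cH_tf\ne0$ for all
 $t>0$.
\end{lemma}
\begin{proof}
 Since $\Re(f'/f)\le1/2$, the growth condition holds. Translating $f$ by $\log t$, we may
 assume $t=1$. Put $\delta=2/(R-2\pi)$ and suppose that $\delta\le1/24$. By
 \eqref{eq:cara}, we have $|(\log\phi)'|\le\delta$ on $D_{2\pi}$. Hence $\log\phi$ is a
 contraction of the closed strip $\{|\Im\zeta|\le\pi/4\}$ into itself. Let $\zeta_0$ be
 its fixed point, and put $a=e^{\zeta_0}=\phi(\zeta_0)\in Q_0$. For $|\Im u|<\pi$,
 $$f(\zeta_0+u)=f(\zeta_0)\exp\{u-au-aE(u)\},\qquad
   E(u)=\int_0^u\Bigl(\frac{\phi(\zeta_0+v)}{\phi(\zeta_0)}-1\Bigr)\rd v.$$
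 As $e^{\delta v}-1\le\delta(e^v-1)\le2\delta\sinh v$ for $v\ge0$, integration along the
 segment from $0$ to $u$ gives $|E(u)|\le2\delta(\cosh|u|-1)$.

 We move the contour to $\zeta_0+u(y)$, where $u(y)=2\log(1+\ri y)$, $y\in\RR$. This is
 allowed because, far to the right, the vertical segments joining the two contours lie
 within distance $\pi/3$ of the lines $\Im\zeta=\pm\pi$, where
 $|\exp(e^\zeta)|\le\exp(-e^{\Re\zeta}/2)$. Using $e^u\rd u=2\ri(1+\ri y)\rd y$, we obtain
 \begin{equation}\label{eq:saddle}
  \frac{\cH_1f}{e^af(\zeta_0)}
  =\frac1\pi\int_\RR e^{aG(y)}\,e^{-aE(u(y))}\,(1+\ri y)\,\rd y,
 \end{equation}
 where
 $$G(y)=e^{u(y)}-1-u(y)=-y^2-\log(1+y^2)+2\ri\,(y-\arctan y).$$
 From $|y-\arctan y|\le y^2/4$ and $a\in Q$, we get
 $$\Re(aG(y))\le-y^2\Re a+\tfrac12y^2|\Im a|\le-\tfrac13|a|y^2.$$
 Also, $|u'(y)|=2/\sqrt{1+y^2}$ gives $|u(y)|\le2\operatorname{arsinh}|y|$, so that
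 $|E(u(y))|\le4\delta y^2$.

 If $E$ is replaced by $0$, then by Hankel's formula the right-hand side of
 \eqref{eq:saddle} equals $e^{-a}a^{a-1}/\Gamma(a)$. This function is continuous and has
 no zeros on $Q_0$. By Stirling's formula, its modulus is therefore at least
 $c_0|a|^{-1/2}$ on $Q_0$, with an absolute constant $c_0>0$. The error caused by the
 replacement is at most
 $$\frac1\pi\int_\RR e^{-|a|y^2/3}\cdot4\delta|a|y^2e^{4\delta|a|y^2}(1+|y|)\,\rd y
   \le\frac{4\delta}\pi\int_\RR|a|y^2e^{-|a|y^2/6}(1+|y|)\,\rd y
   \le c_1\delta|a|^{-1/2},$$
 where $c_1$ is absolute because $|a|\ge1/2$. It remains to choose $R$ so large that
 $\delta\le1/24$ and $c_1\delta<c_0$.
\end{proof}
\medskip

Fix $R$ as in Lemma \ref{lem:one}. Let $\cC_n$ be the class of holomorphic functions $f$
without zeros on $D^n_{R+4}$ such that $-\partial_jf/f$ takes values in $Q$ for each $j$,
and put $\cC_0=\CC\setminus\{0\}$. For $f\in\cC_n$, the modulus $|f|$ is non-increasing in
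each $\Re\zeta_j$. Consequently,
\begin{equation}\label{eq:bounded}
 f\text{ is bounded on }\{\zeta:\ \Re\zeta_j\ge b,\ |\Im\zeta_j|\le R'\text{ for all }j\}
 \qquad\text{for }b\in\RR,\ R'<R+4.
\end{equation}

\begin{lemma}\label{lem:step}
 If $f\in\cC_n$ with $n\ge1$ and $t>0$, then $f_1(\zeta')=\cH_t[f(\cdot,\zeta')]$ defines
 an element of $\cC_{n-1}$.
\end{lemma}
\begin{proof}
 By \eqref{eq:bounded}, $f_1$ is holomorphic and may be differentiated under the integral.
 Fix $\zeta'\in D_{R+4}^{n-1}$, and regard $f$ and $\psi_j=-\partial_jf/f$ as functions of
 the first variable. As $1+\psi_1$ takes values in $Q_0$, Lemma \ref{lem:one} gives
 $f_1(\zeta')\ne0$.

 Now let $j\ge2$ and $w\notin Q$, and put $g=\psi_j-w$. Since $Q$ is closed and convex, a
 constant multiple of $g$ has positive real part on $D_{R+4}$. Thus $g$ has no zeros, and
 $|g'/g|\le1/2$ on $D_R$ by \eqref{eq:cara}. The closed disc of radius $1/2$ around $1$
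 lies in $Q_0$, and $Q+Q_0\subset Q_0$. Therefore,
 $$1-\frac{(fg)'}{fg}=\psi_1+\Bigl(1-\frac{g'}g\Bigr)\in Q_0\qquad\text{on }D_R.$$
 Applying Lemma \ref{lem:one} to $fg=-\partial_jf-wf$, we find
 $-\partial_jf_1(\zeta')-wf_1(\zeta')\ne0$. Hence $-\partial_jf_1/f_1$ omits every value
 $w\notin Q$.
\end{proof}
\medskip

From now on, $C$ denotes the absolute constant $2(R+4)$.

\begin{theorem}\label{thm:cm}
 Let $n\in\NN$ and let $h:\RR^n\to(0,\infty)$ be $(K,r)$-regular. Then $h\in\cG_p$ for
 every finite $p\ge K+C/r$.
\end{theorem}
\begin{proof}
 Put $q=p-K\ge C/r$ and
 $$f(\zeta)=h(-\zeta/q)\exp(-K\langle\one,\zeta\rangle/q).$$
 This function is holomorphic without zeros on $D^n_{2(R+4)}$. The functions
 $\psi_j=-\partial_jf/f$ have non-negative real part there and are real on $\RR^n$.

 First, we check that $f\in\cC_n$. Let $\xi+\ri\eta\in D^n_{R+4}$ with $\xi,\eta\in\RR^n$,
 and let $\varepsilon>0$. The function $u\mapsto\arg(\varepsilon+\psi_j(\xi+u\eta))$ is
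 harmonic on a neighborhood of the strip $0\le\Im u\le2$. It is bounded by $\pi/2$ in
 modulus and vanishes for real $u$. By the maximum principle for bounded harmonic
 functions on a strip, its modulus at $u=\ri$ is at most $\pi/4$. Letting
 $\varepsilon\to0$, we obtain $\psi_j(\xi+\ri\eta)\in Q$.

 Applying Lemma \ref{lem:step} $n$ times, we see that
 \begin{equation}\label{eq:m}
  m(t)=\frac1{(2\pi\ri)^n}\int_{\gamma_b^n}
       \exp\Bigl(\sum_{j=1}^nt_je^{\zeta_j}\Bigr)f(\zeta)\,\rd\zeta
 \end{equation}
 is non-zero for every $t\in(0,\infty)^n$. The function $m$ is continuous and independent
 of $b$. It is real because $f(\bar\zeta)=\overline{f(\zeta)}$. Hence it has constant
 sign.

 Given $\lambda\in(0,\infty)^n$, choose $b$ with $e^b<\min_j\lambda_j$. The function
 $1/(\lambda_j-\Re e^{\zeta_j})$ is positive and integrable along $\gamma_b$. In view of
 \eqref{eq:bounded}, Fubini's theorem and the residue theorem yield
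 \begin{equation}\label{eq:inversion}
  \int_{(0,\infty)^n}e^{-\langle\lambda,t\rangle}m(t)\,\rd t
  =\frac1{(2\pi\ri)^n}\int_{\gamma_b^n}
    \frac{f(\zeta)\,\rd\zeta}{\prod_j(\lambda_j-e^{\zeta_j})}
  =\frac{f(\log\lambda)}{\lambda_1\cdots\lambda_n}=:F(\lambda).
 \end{equation}
 Here we used that $\gamma_b$ runs clockwise around the only pole $\log\lambda_j$ in the
 half-strip. As $F>0$, we conclude that $m>0$. Thus $F$ is completely monotone. Finally,
 $h(x)=e^{-p\langle\one,x\rangle}F(e^{-qx})$ with $q\le p$, so $h\in\cG_p$ by
 \eqref{eq:rule}.
\end{proof}
\medskip

\begin{remark}\label{rem:noise}
 If a probability density belongs to $\cG_p$, then its integrability rules out mass of the
 representing measure on $\{t_j=0\}$. It is therefore of the form \eqref{eq:gumbel-mix}
 with a probability measure $\Pi$. By Theorem \ref{thm:cm}, every random vector with a
 $(K,r)$-regular density thus has the law of $Z+G/p$ for $p=K+C/r$, where $G$ is
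 independent of $Z$ and has independent standard Gumbel coordinates. This statement does
 not involve max-stability.
\end{remark}

\section{Characterization of Processes with $\ell^p$ Norm Based Representation}\label{sec:char}

We can now state the main result. Neither the assumptions nor the bounds refer to the size
of $S$.

\begin{theorem}\label{thm:main}
 For a simple max-stable process $X$ on a countable set $S$, the following are equivalent.
 \begin{itemize}
  \item[(i)] $X\in\MS_p$ for some $p<\infty$.
  \item[(ii)] There are $K$ and $r$ such that every face measure $\mu_{I,J}$ has a density
   that is a mixture of $(K,r)$-regular functions.
  \item[(iii)] There are $K$ and $r$ such that, for every finite $J\subset S$, the vector
   $\log X_J$ has a density that is a mixture of $(K,r)$-regular functions.
 \end{itemize}
 More precisely, each of (ii) and (iii) implies $X\in\MS_p$ for all $p>1$ with
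 \begin{equation}\label{eq:main}
  p\ge K+C/r.
 \end{equation}
 Conversely, (i) implies (ii) and (iii) with $K=p$ and $r=\pi/(4p)$.
\end{theorem}
\begin{proof}
 Assume (i). Then (ii) is the first part of Proposition \ref{prop:necessary}. Given $T$,
 the density of $\log X_J$ is $\prod_{s\in J}g_{T(s)}(x_s)$. Its logarithmic derivatives
 $-p+pT(s)e^{-pz_s}$ have real part at least $-p$ on $D_{\pi/(2p)}^J$, which gives (iii).

 Now let $p\in(1,\infty)$ satisfy \eqref{eq:main}. Under (ii), the densities of the face
 measures are finite almost everywhere by \eqref{eq:finite}. They are mixtures of
 functions in $\cG_p$ by Theorem \ref{thm:cm}, and so they belong to $\cG_p$. Proposition
 \ref{prop:dictionary} and (b) yield $X\in\MS_p$.

 Under (iii), the density of $\log X_J$ belongs to $\cG_p$ for the same reason. By Remark
 \ref{rem:noise}, it is of the form \eqref{eq:gumbel-mix} with a probability measure
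 $\Pi$. Passing to distribution functions, we get
 $\exp(-l_J(\lambda^{1/p}))=\int e^{-\langle t,\lambda\rangle}\Pi(\rd t)$. The homogeneity
 of $l_J$ now gives
 $$l_J(\lambda^{1/p})=\lim_{\varepsilon\searrow0}\frac1\varepsilon
   \int\bigl(1-e^{-\varepsilon^p\langle t,\lambda\rangle}\bigr)\Pi(\rd t).$$
 This is a limit of conditionally negative definite functions, so (b) applies again.
\end{proof}
\medskip

\begin{remark}
 Condition (iii) covers every max-stable hierarchical model in which, given some latent
 variable, the vectors $\log X_J$ have $(K,r)$-regular densities. These conditional laws
 need not be products, and they need not belong to any parametric family. Every such model
 can be rewritten with independent Fr\'echet noise and a positive stable latent process.

 Condition (ii) holds if $V$ is strictly positive and, for every finite $J$, the
 conditional law of $\log V_J$ given $V_{S\setminus J}$ has a $(K,r)$-regular density
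 almost surely. Indeed, $\mu_{J,J}$ is then a mixture of translates of these laws, and the
 other face measures vanish.
\end{remark}
\medskip

For finitely many sites, no mixtures are needed, and the criterion can be stated in real
terms.

\begin{corollary}\label{cor:finite}
 For a simple max-stable process $X$ on a finite set $S$, the following are equivalent.
 \begin{itemize}
  \item[(i)] $X\in\MS_p$ for some $p<\infty$.
  \item[(ii)] Every non-zero $\mu_{I,S}$ has a regular density.
  \item[(iii)] Every non-zero $\mu_{I,S}$ has a smooth density $h$ such that, for some
   $A>0$,
   \begin{equation}\label{eq:derivatives}
    |\partial^mh(x)|\le A^{|m|}\,m!\,h(x)\qquad
    \text{for all $x\in\RR^I$ and all multi-indices $m$.}
   \end{equation}
 \end{itemize}
\end{corollary}
\begin{proof}
 By Proposition \ref{prop:necessary}, (i) implies (iii). By Theorem \ref{thm:cm} and
 Proposition \ref{prop:dictionary}, (ii) implies (i).

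 Assume (iii) and put $n=|I|$. The case $|m|=1$ of \eqref{eq:derivatives} shows that $h$
 is positive everywhere. Further, $h$ is real analytic, and its Taylor series at each real
 point converges on the polydisc of radius $1/A$. These series define a holomorphic
 extension to $D^n_{1/A}$. For $\rho=1/(4nA)$, real $x$ and $\|\zeta\|_\infty\le\rho$,
 $$|h(x+\zeta)/h(x)-1|\le(1-A\rho)^{-n}-1\le1/3.$$
 Hence $h$ has no zeros on $D^n_\rho$, and Cauchy's estimate gives
 $|\partial_jh/h|\le1/\rho$ on $D^n_{\rho/2}$. Thus $h$ is $(4nA,1/(8nA))$-regular.
\end{proof}
\medskip

\begin{remark}
 Without mixtures, Proposition \ref{prop:necessary} provides only $r=1/(2np)$. This order
 cannot be improved. Let $n$ be even, and let $W^p$ equal a constant multiple of
 $(2,\ldots,2,1,\ldots,1)$ or of $(1,\ldots,1,2,\ldots,2)$, with blocks of length $n/2$ and
 probability $1/2$ each. Take $e^{-pz_j}=e^{\ri\tau}$ in the first block and
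 $e^{-pz_j}=e^{-\ri\tau}$ in the second. Then \eqref{eq:density} is proportional to
 $\Re\{(3\cos\tau+\ri\sin\tau)^{1/p-n}\}$, which vanishes for some $\tau$ of order $1/n$.
 So mixtures are needed for the converse in Theorem \ref{thm:main} to be dimension-free.
\end{remark}

\section{Extremal Graphical Models}\label{sec:graphs}

Let $S$ be the vertex set of a graph, and let $N[s]$ consist of $s$ and its neighbors. In
this section, we assume that each $\mu_J$ is concentrated on $(0,\infty)^J$ and that
$\mu_{J,J}$ has a positive continuous density $h_J$. We call $X$ an \emph{extremal
graphical model} if, in addition,
\begin{equation}\label{eq:markov}
 h_J(x)/h_{N[s]}(x_{N[s]})\ \text{ does not depend on $x_s$}
 \qquad\text{for all $s$ and all finite $J\supset N[s]$.}
\end{equation}
This is the local Markov property for the notion of extremal conditional independence of
\citet{engelke-hitz-20}. The graph may be infinite, and it need not be decomposable.

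\begin{theorem}\label{thm:local}
 Let $X$ be an extremal graphical model with positive continuous densities on a graph
 whose degrees are at most $\Delta$, and put $p_{\rm loc}=\sup_sp_{\min}(X_{N[s]})$. Then
 $$p_{\rm loc}\le p_{\min}(X)\le\bigl(1+2C(\Delta+1)\bigr)\,p_{\rm loc}.$$
 In particular, $X\in\MS_p$ for some $p<\infty$ if and only if the densities $h_{N[s]}$
 are smooth and satisfy \eqref{eq:derivatives} with a common constant $A$.
\end{theorem}
\begin{proof}
 The lower bound is clear. For the upper bound, let $q>p_{\rm loc}$ be finite and put
 $r=1/(2(\Delta+1)q)$. By Proposition \ref{prop:necessary}, each $h_{N[s]}$ is
 $(q,r)$-regular.

 Fix a finite $I\subset S$, put $J=\bigcup_{s\in I}N[s]$, and let
 $y\in\RR^{J\setminus I}$. By \eqref{eq:markov}, the function $L(x)=\log h_J(x,y)$ on
 $\RR^I$ has the partial derivatives
 $$\partial_sL=\partial_s\log h_{N[s]},\qquad s\in I.$$
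 These extend holomorphically to $D_r^I$, with real parts at least $-q$. In particular,
 $L$ is smooth. The relations $\partial_t(\partial_sL)=\partial_s(\partial_tL)$ extend from
 $\RR^I$ to $D_r^I$ by the identity theorem. As $D_r^I$ is convex, the extended derivatives
 have a holomorphic primitive that extends $L$. Thus $h_J(\cdot,y)$ is $(q,r)$-regular.

 Consequently, $h_I=\int h_J(\cdot,y)\,\rd y$ is a mixture of $(q,r)$-regular functions for
 every finite $I$. Theorem \ref{thm:main} yields $p_{\min}(X)\le q+C/r$, and we let
 $q\searrow p_{\rm loc}$. The last assertion follows because the constants in Proposition
 \ref{prop:necessary} and in the proof of Corollary \ref{cor:finite} are uniform over
 dimensions $n\le\Delta+1$.
\end{proof}
\medskip

We do not know whether the linear dependence on $\Delta$ in Theorem \ref{thm:local} is
optimal. For tree models, there is a sharp bound in terms of the edges, for which
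\eqref{eq:rule} suffices.

\begin{proposition}\label{prop:tree}
 Let the graph be a tree with at least one edge. Suppose that, for every finite subtree
 $J$ with degrees $d_J(s)$,
 $$h_J(x)=\prod_{e}h_e(x_e)\prod_{s\in J}\exp\{(d_J(s)-1)x_s\},$$
 where $e$ runs through the edges of $J$. With $p_e=p_{\min}(X_e)$, we have
 $$\sup_ep_e\le p_{\min}(X)\le\sup_s\Bigl(1+\sum_{e\ni s}(p_e-1)\Bigr).$$
 The upper bound is an equality if all $X_e$ are bivariate logistic.
\end{proposition}
\begin{proof}
 The lower bound is clear. Denote the upper bound by $p$ and suppose that it is finite. By
 (c) and Proposition \ref{prop:dictionary}, $h_e\in\cG_{p_e}$. Hence
 $$h_J(x)=\exp(-\langle a,x\rangle)\prod\nolimits_eF_e(\exp(-p_ex_e)),\qquad
   a_s=1+\sum_{e\ni s,\ e\subset J}(p_e-1),$$
 with completely monotone $F_e$. As $a_s\le p$ and $p_e\le p$, \eqref{eq:rule} gives
 $h_J\in\cG_p$. Every finite set lies in a finite subtree, so $X\in\MS_p$.

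 A logistic edge has a density proportional to $k$ with $n=2$, and its parameter equals
 $p_e$ \citep[Section 4]{oesting18}. If all edges are logistic, \eqref{eq:score-k} shows
 that $\partial_s\log h_J\to-a_s$ as $x_s\to\infty$. The second part of Proposition
 \ref{prop:necessary} then gives $p_{\min}(X)\ge a_s$ for all $J$ and $s$.
\end{proof}

\section{Minimal Representations of Parametric Models}\label{sec:models}

In this section, $S=\{1,\ldots,n\}$ with $n\ge2$. We say that $X$ has \emph{exponent
density} $h$ if $\mu_S$ is concentrated on $(0,\infty)^n$ and $\mu_{S,S}$ has the density
$h$. A polynomial has the \emph{half-plane property} if it does not vanish when all
variables have positive real part. Examples are non-zero linear forms with non-negative
coefficients, elementary symmetric polynomials, and spanning tree polynomials of connected
graphs. Negative powers of such polynomials are not always completely monotone
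\citep{scott-sokal-14}. Nevertheless, Theorem \ref{thm:cm} determines $p_{\min}$ for the
corresponding models up to an additive term that is independent of the dimension and of
the degrees.

\begin{proposition}\label{prop:hpp}
 Let $X$ have an exponent density
 $$h(x)=c\,e^{-\langle a,x\rangle}\prod_{i=1}^NP_i(e^{-\theta x})^{-\beta_i},\qquad
   \theta,\beta_1,\ldots,\beta_N>0.$$
 Suppose that each $P_i$ is a homogeneous polynomial with non-negative coefficients and
 the half-plane property, and is not divisible by any variable. Then
 $$\max_ja_j\le p_{\min}(X)\le\max_ja_j+2C\theta.$$
\end{proposition}
\begin{proof}
 With $u=e^{-\theta z}$, we have
 $$\partial_j\log h(z)=-a_j+\theta\sum_i\beta_i\frac{u_j\partial_jP_i(u)}{P_i(u)}.$$
 For real $z$, the sum tends to $0$ as $z_j\to\infty$. The lower bound thus follows from
 Proposition \ref{prop:necessary}, and \eqref{eq:finite} forces $a_j>0$.

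 Let $z\in D^n_{\pi/(4\theta)}$. By homogeneity, $u_j\partial_jP_i/P_i$ does not change if
 all coordinates of $u$ are multiplied by $\bar u_j/|u_j|$. After this rotation, $u_j$ is
 positive and all coordinates still have positive real part. As a polynomial in $u_j$,
 $P_i$ then has all its zeros in the closed left half-plane, so
 $\Re(u_j\partial_jP_i/P_i)\ge0$. Hence $h$ is $(\max_ja_j,\pi/(4\theta))$-regular. The
 upper bound follows from Theorem \ref{thm:cm}, Proposition \ref{prop:dictionary} and (c).
\end{proof}
\medskip

For two classical families, the lower bound is the exact value. Let $V(j)$ be proportional
to $Z_j^{1/\theta}$, where the $Z_j$ are independent gamma variables with shape parameters
$\alpha_j>0$ \citep{belzile-neslehova-17}. The case $\theta=1$ is the Dirichlet model of
\citet{coles-tawn-91}. The case $\alpha_1=\cdots=\alpha_n=1$ is the negative logistic
model with parameter $\theta>0$.

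\begin{proposition}\label{prop:dirichlet}
 The Dirichlet model has $p_{\min}(X)=1+\sum_j\alpha_j-\min_j\alpha_j$. The negative
 logistic model has $p_{\min}(X)=1+(n-1)\theta$.
\end{proposition}
\begin{proof}
 Put $\beta=1/\theta+\sum_j\alpha_j$. Integrating the density of $\log(aV)$ with respect to
 $a^{-2}\rd a$, we find that, for suitable $c_j>0$ and $u_j=c_je^{-\theta x_j}$, the
 exponent density is proportional to
 $$\prod_ju_j^{-\alpha_j}\Bigl(\sum_ju_j^{-1}\Bigr)^{-\beta}
   =\prod_ju_j^{\beta-\alpha_j}\,P(u)^{-\beta},\qquad P(u)=\sum_j\prod_{i\ne j}u_i.$$
 Proposition \ref{prop:hpp} gives $p_{\min}(X)\ge p:=\theta(\beta-\min_j\alpha_j)$, which
 is the asserted value. The function $P^{-\beta}$ is completely monotone for all
 $\beta\ge1/2$. This goes back to \citet{szego33}. It is the case of a cycle in the theorem
 of \citet{scott-sokal-14} on spanning tree polynomials of series-parallel graphs. In both
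 models, $\beta\ge1$ and $\theta\le p$. Thus \eqref{eq:rule} and Proposition
 \ref{prop:dictionary} yield $X\in\MS_p$.
\end{proof}
\medskip

\begin{remark}
 Both terms in \eqref{eq:main} are needed. The Dirichlet densities are $(K,\pi/4)$-regular
 with $K=p_{\min}(X)$ arbitrarily large, so the coefficient of $K$ cannot be lowered. On
 the other hand, the bivariate exponent density
 $$h(x)=c\,e^{-2(x_1+x_2)}\bigl(e^{-\theta x_1}+e^{-\theta x_2}\bigr)^{-3/\theta}$$
 is $(2,\pi/(4\theta))$-regular and blows up at $z_1=-z_2=\ri\pi/(2\theta)$. By Proposition
 \ref{prop:necessary}, $p_{\min}(X)\ge\theta$. Hence $C/r$ cannot be replaced by a term of
 smaller order as $r\to0$.
\end{remark}
\medskip

Finally, the criterion decides whether $p_{\min}$ is finite for other models in common use.

\begin{corollary}
 \begin{enumerate}
  \item Suppose that each non-zero $\mu_{I,S}$ has a density obtained from positive
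   constants and the functions $e^{x_j}$ by finitely many sums, products and real powers.
   Then $p_{\min}(X)<\infty$. This covers finite Dirichlet mixtures
   \citep{boldi-davison-07} and the pairwise beta model \citep{CDN10}.
  \item Every extremal-$t$ vector \citep{opitz13} with a non-singular correlation matrix
   has $p_{\min}(X)<\infty$.
  \item If a bivariate margin of $X$ is of H\"usler--Reiss type \citep{huesler-reiss-89}
   and is neither independent nor completely dependent, then $p_{\min}(X)=\infty$.
 \end{enumerate}
\end{corollary}
\begin{proof}
 \begin{enumerate}
  \item Consider the positive functions whose logarithm extends holomorphically to some
   $D_r^I$ with bounded gradient. They are regular, and their class is closed under
   products and real powers. It is also closed under sums: for small $r$, two such
   functions have arguments in $[-\pi/4,\pi/4]$, so that
   $|h_1+h_2|\ge(|h_1|+|h_2|)/\sqrt2$. Now apply Corollary \ref{cor:finite}.
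  \item Here $V(j)$ is proportional to $\max\{Z_j,0\}^\nu$, where $\nu>0$ and $Z$ is
   centered Gaussian with covariance matrix $\Sigma$. With $B(u)=u^\top\Sigma^{-1}u$, the
   density of $\mu_{I,S}$ is proportional to
   $$\int_{(-\infty,0]^{S\setminus I}}e^{\langle\one,x\rangle/\nu}\,
     B(e^{x/\nu},w)^{-(n+\nu)/2}\,\rd w.$$
   For $z\in D_r^I$, the vector $(e^{z/\nu},w)$ differs from $u=(e^{\Re z/\nu},w)$ by at
   most $r\|u\|_2/\nu$. Hence $|B(e^{z/\nu},w)-B(u)|\le B(u)/2$ for some $r$ depending only
   on $\Sigma$ and $\nu$. The $z$-derivatives of $B(e^{z/\nu},w)$ are bounded by a constant
   times $B(u)$. So the integrands are $(K,r)$-regular uniformly in $w$, and Theorem
   \ref{thm:cm} and Proposition \ref{prop:dictionary} apply.
  \item The exponent density of the margin is proportional to
   $\exp\{-(x_1+x_2)/2-(x_1-x_2)^2/(2\sigma^2)\}$ for some $\sigma>0$. Its logarithmic
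   derivatives are not bounded from below, so Proposition \ref{prop:necessary} excludes
   every finite $p$.\qedhere
 \end{enumerate}
\end{proof}

\end{document}
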